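# CONTINUITY, UNIQUENESS AND LIPSCHITZ STABILITY OF STATIONARY SOLUTIONS IN NONLINEAR SEMI-INFINITE OPTI­MIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study stationary solutions, saddle points included, of semi-infinite programs with a compact index set and data of class $C^2$ in the decision variable. The objective is perturbed by linear and quadratic terms, and the right-hand sides by arbitrary continuous functions. Under the extended Mangasarian–Fromovitz constraint qualification, four properties are shown to be equivalent near a given stationary solution: lower semicontinuity, local uniqueness, single-valued Hölder continuity of order $1/2$, and an explicit second-order condition. Any modulus of continuity $o(\sqrt t)$ forces Lipschitz continuity, which occurs exactly when a constant rank condition holds in addition. Moreover, pseudo-Lipschitz continuity (the Aubin property) under linear and right-hand side perturbations alone implies local uniqueness. Neither convexity, nor uniqueness of multipliers, nor the reduction ansatz is assumed.

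## 1 INTRODUCTION

Consider the family of semi-infinite programs

$$\mathrm P(\omega):\qquad f(x)+\tfrac12\langle Qx,x\rangle-\langle c,x\rangle\to\min_x$$

subject to

$$h(x)=a,\qquad g(x,y)\ge b(y)\quad(\forall y\in K). \tag{1.1}$$

The parameter $\omega=(Q,c,a,b)$ consists of a symmetric matrix $Q$, vectors $c\in\mathbb R^n$ and $a\in\mathbb R^p$, and a function $b\in C(K,\mathbb R)$. The following hypotheses are in force throughout.

**General Assumptions (GA).** The set $K\subset\mathbb R^s$ is nonempty and compact. The functions $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^p$ are of class $C^2$. The function $g$ is twice differentiable in $x$, and $g,\nabla_xg,\nabla_x^2g$ are continuous on $\mathbb R^n\times K$.

Let $S(\omega)$ be the set of stationary solutions of $\mathrm P(\omega)$, let $S_0$ be the restriction of $S$ to $Q=0$, and fix $x^0\in S(0)$.

Klatte and Henrion [11, Thm. 2.8] proved that stationary solutions are upper semicontinuous under the extended Mangasarian–Fromovitz constraint qualification (EMFCQ). They pointed out that such solutions may nevertheless disappear. For minimizers with quadratic growth they obtained persistence with rate $1/2$ [11, Prop. 4.2], and for strong stability they referred to the reduction ansatz.

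Our purpose is to determine when arbitrary stationary solutions depend continuously on $\omega$, and with which rate. Under EMFCQ, exactly one of three cases occurs:

- $S$ fails to be lower semicontinuous at points of its graph arbitrarily close to $(0,x^0)$.
- $S$ is locally single-valued and Hölder continuous of order $1/2$, and it has no modulus $o(\sqrt t)$.
- $S$ is locally single-valued and Lipschitz continuous.

Two explicit conditions, (SO) and (CR) below, decide between these cases.

Section 2 introduces these conditions and studies finite subprograms. The main tool is the set of multipliers of minimal representation. Their boundedness does not characterize EMFCQ [11, Example 2.5]. However, when they are taken at all points near $x^0$, they contain the information needed for stability.

Section 3 shows that lower semicontinuity and local uniqueness are both equivalent to (SO) (Theorem 3.3). The closest earlier result is Kojima's characterization of strong stability for finite programs [14]; see Rückmann [20] for semi-infinite programs. In that theory uniqueness is part of the definition, and the constraint gradients are perturbed too. For finite programs with linearly dependent active gradients, only minimizers are then stable. In our setting uniqueness is a conclusion, and saddle points with dependent gradients can be stable. For minimizers, estimates of order $1/2$ go back to Gfrerer [7]; see also [1, 17].

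Section 4 treats Lipschitz stability (Theorem 4.2). Dontchev and Rockafellar [5] proved that a pseudo-Lipschitzian *primal–dual* solution mapping of a finite $C^2$ program is locally single-valued. For conic and composite extensions see [4, 8, 16]. The primal–dual hypothesis forces the multiplier to be unique [13].

For the *primal* mapping of finite programs under the Mangasarian–Fromovitz condition, Klatte and Kummer [12] gave criteria in terms of generalized derivatives. They also showed that no fixed number of derivatives at $x^0$ decides Lipschitz stability. Constant rank assumptions appear in sufficient conditions [6, 18], and convex semi-infinite programs were treated by Cánovas, Klatte, López and Parra [3].

We prove the conclusion of the Dontchev–Rockafellar theorem for the primal mapping, with an arbitrary multiplier set. To our knowledge, this result, Theorem 3.3, and the gap between the orders $1/2$ and $1$ are new even for finite $K$. Section 4 also covers discretizations of the index set and gives examples which delimit the results. Section 5 contains concluding remarks.

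We end the introduction with notation. The symbols $\nabla$ and $\nabla^2$ refer to $x$. We write $|\cdot|$ for the Euclidean norm and the associated matrix norm, and $\|b\|$ for the maximum norm. We put

$$z=(a,b),\qquad \|z\|=|a|+\|b\|,\qquad \|\omega\|=|Q|+|c|+\|z\|.$$

The Hausdorff distance is denoted by $d_H$. For a symmetric matrix $A$ and a subspace $T$, the operator on $T$ induced by the quadratic form of $A$ is $A_T$. Its *index* is the number of its negative eigenvalues. The operator on $\{0\}$ counts as nonsingular. The letter $C$ denotes constants which may change from line to line.

For $\mu=(u,v)$, where $u\in\mathbb R^p$ and $v$ is a finite Borel measure on $K$, put $\|\mu\|=|u|+|v|(K)$ and

$$\langle\mu,z\rangle=\langle u,a\rangle+\int b\,dv,\qquad G(x)=(h(x),g(x,\cdot)),\qquad L(x,\mu)=f(x)-\langle\mu,G(x)\rangle .$$

A solution $x$ of (1.1) is *stationary* if there is a *multiplier* $\mu$ with

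$$v\ge0,\qquad \nabla L(x,\mu)+Qx=c,\qquad\langle\mu,G(x)-z\rangle=0. \tag{1.2}$$

By Carathéodory's theorem, $v$ may be taken finitely supported. Let $\Lambda$ be the set of multipliers of $x^0$ at $\omega=0$, and put

$$K_\varepsilon=\{y\in K\mid g(x^0,y)\le\varepsilon\},\qquad E=K_0 .$$

EMFCQ requires that $\nabla h(x^0)$ have rank $p$ and that some $w$ satisfy

$$\langle\nabla h_i(x^0),w\rangle=0\quad(\forall i),\qquad\langle\nabla g(x^0,y),w\rangle>0\quad(\forall y\in E). \tag{1.3}$$

All of the following properties refer to the point $(0,x^0)$. The mapping $S$

- is *locally lower semicontinuous* if $\operatorname{dist}(x,S(\omega'))\to0$ as $\omega'\to\omega$, for every point $(\omega,x)$ of its graph near $(0,x^0)$;
- is *locally at most single-valued* if, for some neighborhood $U$ of $x^0$ and all small $\omega$, the set $S(\omega)\cap U$ has at most one point;
- has the *single-valued localization* $x(\cdot)$ if $S(\omega)\cap U=\{x(\omega)\}$ for such $U$ and $\omega$;
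- has the *modulus* $\varrho$, a nondecreasing function, if for all small $\omega,\omega'$ and all $x\in S(\omega)$ near $x^0$ there is $x'\in S(\omega')$ with $|x'-x|\le\varrho(\|\omega'-\omega\|)$.

A mapping with a linear modulus is *pseudo-Lipschitzian*. The same terms apply to $S_0$. A modulus compares any two nearby parameters, whereas the rates in [11, 21] compare a parameter with the reference parameter only.

## 2 MULTIPLIERS OF MINIMAL REPRESENTATION

A translation of $x$ only replaces $c$ by $c-Qx^0$. We therefore assume $x^0=0$ from now on.

### 2.1 Preliminaries

For $\mu\in\Lambda$ put $A(\mu)=\nabla^2L(0,\mu)$ and

$$W(\mu)=\{w\mid\langle\nabla h_i(0),w\rangle=0\ (\forall i),\ \ \langle\nabla g(0,y),w\rangle=0\ (\forall y\in\operatorname{supp}v)\}.$$

Further, let

$$V_\varepsilon(x)=\operatorname{span}\{\nabla h_1(x),\dots,\nabla h_p(x),\ \nabla g(x,y)\ (y\in K_\varepsilon)\}.$$

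A *limit subspace* is a limit of spaces $V_{\varepsilon_k}(x^k)$ with $x^k\to0$ and $0\le\varepsilon_k\to0$. Let $\mathcal V$ be the union of all limit subspaces. It is the outer limit of $V_\varepsilon(x)$ as $(\varepsilon,x)\to0$, hence a closed cone. It need not be convex. Every limit subspace $V$ contains the active gradients at $0$, so

$$V^\perp\subset W(\mu)\qquad(\forall\mu\in\Lambda). \tag{2.1}$$

Our two conditions are the following.

**(SO)** For each $\mu\in\Lambda$, with $W=W(\mu)$, the operator $A(\mu)_W$ is nonsingular and

$$\langle\xi,(A(\mu)_W)^{-1}\xi\rangle>0\qquad(\forall\xi\in\mathcal V\cap W,\ \xi\ne0).$$

**(CR)** Let $y_1,\dots,y_k\in E$, not necessarily distinct, contain the support of $v$ for some $(u,v)\in\Lambda$. If the vectors
$$\nabla h_1(x),\dots,\nabla h_p(x),\ \nabla g(x,y_1'),\dots,\nabla g(x,y'_k)$$
are linearly dependent at $(x,y')=(0,y)$, then they are dependent for all $(x,y')$ near $(0,y)$ in $\mathbb R^n\times K^k$.

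Thus (CR) is a constant rank condition of Janin's type [9]. It is imposed only on tuples which carry a multiplier, and it lets the indices vary.

Put
$$N_\varepsilon(x)=\{\mu\mid v\ge0,\ \operatorname{supp}v\subset K_\varepsilon,\ |\nabla L(x,\mu)|\le\varepsilon\}.$$
The first lemma is a variant of the extended Gauvin theorem [11, Thms. 2.3, 2.7].

**Lemma 2.1** *Assume EMFCQ.*

a. *For small $\varepsilon$, the sets $N_\varepsilon(x)$ with $|x|\le\varepsilon$ are uniformly bounded.*

b. *If $x^k\to0$, $\varepsilon_k\to0$ and $\mu^k\in N_{\varepsilon_k}(x^k)$, then a subsequence of $\mu^k$ converges weakly$^\ast$ to an element of $\Lambda$.*

c. *Given $\varepsilon>0$, all multipliers of $x\in S(\omega)$ belong to $N_\varepsilon(x)\cap N_\varepsilon(0)$ if $x$ and $\omega$ are small. This holds uniformly when $K$ is replaced in (1.1) by a compact subset.* ◇

**Proof.** If a. fails, normalization and passage to a weak$^\ast$ limit give $\mu$ with $\|\mu\|=1$, $v\ge0$, $\operatorname{supp}v\subset E$ and $\nabla\langle\mu,G\rangle(0)=0$. Multiplication by the vector in (1.3) gives $v=0$. The rank condition then gives $u=0$, a contradiction.

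Part b. follows from a. by weak$^\ast$ compactness. For c., note that active indices satisfy $g(0,y)\le\|b\|+C|x|$, and use (1.2) together with a. □

The next lemma collects standard facts on inertia, cf. [10].

**Lemma 2.2** *Let $A$ be a symmetric operator on a Euclidean space, and let $V$ be a subspace. The following are equivalent:*

a. *$A$ is nonsingular, and $A^{-1}$ is positive definite on $V$.*

b. *$A_{V^\perp}$ is nonsingular, and its Schur complement in $A$ is positive definite.*

c. *$A$ is negative definite on a subspace of $V^\perp$ whose dimension is at least the number of nonpositive eigenvalues of $A$.* ◇

**Proof.** For nonsingular $A$, the operator $(A^{-1})_V$ is nonsingular if and only if $A_{V^\perp}$ is, and it is then the inverse of the Schur complement. This gives a. ⇔ b. Additivity of inertia gives b. ⇒ c.

Let $N$ be the subspace in c. Then $A$ is nonsingular of index $\dim N$, and it is positive definite on the $A$-orthogonal complement of $N$. This complement contains $A^{-1}V$, which proves a. □

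For a finite set $Y\subset K$, let $B(x,Y)$ be the matrix with rows $\nabla h_i(x)$, $i=1,\dots,p$, and $\nabla g(x,y)$, $y\in Y$. Put

$$T(x,Y)=\ker B(x,Y),\qquad\sigma(x,Y)=\inf_{|\zeta|=1}|B(x,Y)^{\mathrm T}\zeta|.$$

We call $Y$ *independent at $x$* if $\sigma(x,Y)>0$.

Suppose that $\nabla h(x)$ has rank $p$ and $v\ge0$. By Carathéodory's theorem for cones, $\mu$ can be replaced, without changing $\nabla L(x,\mu)$, by a pair whose measure is nonnegative and has an independent support within $\operatorname{supp}v$. Such a pair is *of minimal representation*.

An *$\varepsilon$-triple* $(x,Y,\mu)$ consists of

- a point $x$ with $|x|<\varepsilon$,
- a set $Y\subset K_\varepsilon$ which is independent at $x$,
- a pair $\mu$ with $v\ge0$, $\operatorname{supp}v\subset Y$ and $|\nabla L(x,\mu)|<\varepsilon$.

Its *reduced Hessian* is $\nabla^2L(x,\mu)_{T(x,Y)}$. We write $v_y$ for the weight of $v$ at $y$.

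**Lemma 2.3** *Under EMFCQ, condition (CR) holds if and only if there are $\varepsilon,\sigma_0>0$ such that $\sigma(x,Y)\ge\sigma_0$ for all $\varepsilon$-triples.* ◇

**Proof.** Suppose there are $(1/k)$-triples with $\sigma(x^k,Y^k)\to0$. Pass to a subsequence along which the cardinality of $Y^k$ is fixed and the indices and weights converge. The limiting tuple lies in $E$, carries a multiplier and has dependent gradients. This violates (CR).

Conversely, suppose (CR) fails. Attach the given multiplier weights to the independent tuples which approach the dependent one. For each $\varepsilon$, this eventually gives $\varepsilon$-triples with $\sigma\to0$. □

### 2.2 Finite Subprograms

With an $\varepsilon$-triple $(x,Y,\mu)$ we associate the finite program in the variable $\tilde x$,

$$\begin{aligned}\mathrm P_Y(\pi):\quad&f(\tilde x)+\tfrac12\langle Q(\tilde x-x),\tilde x-x\rangle-\langle\nabla L(x,\mu)+c,\tilde x\rangle\to\min\\ \text{s.t.}\quad&h(\tilde x)=h(x)+\alpha,\qquad g(\tilde x,y)\ge g(x,y)+\beta_y\quad(y\in Y).\end{aligned}$$

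Here $\pi=(Q,c,\alpha,\beta)$ and $\|\pi\|=|Q|+|c|+|\alpha|+|\beta|_\infty$. The point $x$ is stationary for $\mathrm P_Y(0)$. Continuous right-hand sides reproduce all these programs on neighborhoods of uniform size.

**Lemma 2.4** *For each $\delta\in(0,1]$ there are $\varepsilon,\eta\in(0,\delta/2)$ with the following property. For every $\varepsilon$-triple there is an affine map $\pi\mapsto\omega(\pi)$ which preserves $Q$ and is isometric on $\{Q=0\}$. For $\|\pi\|\le\eta$ one has $\|\omega(\pi)\|<\delta$, and $\mathrm P_Y(\pi)$ and $\mathrm P(\omega(\pi))$ have the same stationary solutions in $\{|\tilde x-x|\le\eta\}$.* ◇

**Proof.** Let $\ell\ge1$ bound $|\nabla g|$ on the unit ball times $K$. Put $\theta=\delta/8$ and $\eta=\theta/(3\ell)$, and take $\varepsilon\le\theta/(2\ell)$. The formula

$$d(y,y')=|y-y'|+\max_{|x'|\le1}|\nabla g(x',y)-\nabla g(x',y')|$$

defines a continuous metric on $K$.

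Let $Y=\{y_1,\dots,y_k\}$. Choose $R\ge1$ so large that the sets $\{R\,d(\cdot,y_j)\le2\theta\}$ are disjoint. Choose continuous functions $\chi_j:K\to[0,1]$, supported in these sets and equal to $1$ where $R\,d(\cdot,y_j)\le\theta$. Define

$$m(y)=\min\{\theta,R\,d(y,Y)\},\qquad b^\beta(y)=\min\{\theta,\ g(x,y)-m(y)\}+\sum_j\beta_{y_j}\chi_j(y).$$

We have $g(x,\cdot)\ge-\theta/2$ and $g(x,y_j)\le\theta$. Hence $b^\beta(y_j)=g(x,y_j)+\beta_{y_j}$, and $\|b^\beta\|\le2\theta$ for $|\beta|_\infty\le\eta$.

For such $\beta$ and $|\tilde x-x|\le\eta$, consider the slack $s(y)=g(\tilde x,y)-b^\beta(y)$. If $m(y)=\theta$, then $s(y)\ge\theta-\ell\eta-\eta>0$. If $0<m(y)=R\,d(y,y_j)<\theta$, then

$$s(y)\ge g(\tilde x,y)-g(x,y)+m(y)-\beta_{y_j}\ge s(y_j)+(R-\eta)\,d(y,y_j)>s(y_j).$$

So the inequalities indexed by $Y$ imply all the others, with strict inequality. Put

$$\omega(\pi)=\big(Q,\ \nabla L(x,\mu)+c+Qx,\ h(x)+\alpha,\ b^\beta\big).$$

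Its norm is less than $\delta$ if $\varepsilon$ is small enough. □

Assume EMFCQ. Let $\tilde x=x+d$ be stationary for $\mathrm P_Y(\pi)$ with multiplier $\tilde\mu$, where $|d|,\|\pi\|\le\eta$. Then

$$B(\tilde x,Y)^{\mathrm T}(\tilde\mu-\mu)=\nabla L(\tilde x,\mu)-\nabla L(x,\mu)+Qd-c. \tag{2.2}$$

By Lemma 2.1 it follows that

$$\big(\sigma(x,Y)-C|d|\big)\,|\tilde\mu-\mu|\le C|d|+|c|, \tag{2.3}$$

with $C$ independent of the triple.

**Lemma 2.5** *If $S_0$ has a modulus $\varrho(t)=o(\sqrt t)$, then EMFCQ and (CR) hold.* ◇

**Proof.** Suppose EMFCQ fails. The theorem of the alternative [11, Lemma 2.1] gives $\mu=(u,v)\ne0$ with $v\ge0$, $\operatorname{supp}v\subset E$ and $\nabla\langle\mu,G\rangle(0)=0$. For $a=tu$ and $b\equiv t>0$, the modulus provides feasible points $x_t=o(\sqrt t)$. This is impossible, because

$$t\,(|u|^2+v(K))\le\langle\mu,G(x_t)\rangle=O(|x_t|^2).$$

Now take $\varepsilon$ from Lemma 2.4, applied to the neighborhood on which the modulus is valid. If (CR) fails, there are $(\varepsilon/2)$-triples with $\sigma:=\sigma(x,Y)\to0$. Adding a small fixed $\tau>0$ to all weights on $Y$ gives $\varepsilon$-triples with $v_y\ge\tau$.

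Choose a unit vector $\zeta$ with $|B(x,Y)^{\mathrm T}\zeta|=\sigma$, and put $(\alpha,\beta)=\sigma^2\zeta$, $Q=0$, $c=0$. The perturbed program has a stationary solution $x+d$ with $|d|\le\varrho(2\sigma^2)=o(\sigma)$. By (2.3), $\tilde\mu-\mu\to0$, so all indices of $Y$ are eventually active. Multiplying the constraint equations by $\zeta$ yields

$$\sigma^2\le\sigma|d|+C|d|^2=o(\sigma^2),$$

a contradiction. □

### 2.3 Reduced Hessians

We treat four hypotheses simultaneously:

**(H1)** $S$ is locally lower semicontinuous.

**(H2)** $S$ is locally at most single-valued.

**(H3)** $S_0$ is pseudo-Lipschitzian.

**(H4)** $S_0$ has a modulus $o(\sqrt t)$, and $\nabla^2f,\nabla^2h_i,\nabla^2g$ are Lipschitzian in $x$ near $0$, uniformly in $y$.

**Lemma 2.6** *Assume EMFCQ and one of (H1)–(H4). Then there are $\varepsilon,\gamma>0$ such that:*

a. *Each eigenvalue $\lambda$ of the reduced Hessian of an $\varepsilon$-triple satisfies $|\lambda|\ge\gamma$.*

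b. *If $(x,Y,\mu)$ and $(x,Y',\mu)$ are $\varepsilon$-triples with $Y\subset Y'$, their reduced Hessians have the same index.* ◇

**Proof.** Apply Lemma 2.4 to a neighborhood on which the hypothesis holds. The programs $\mathrm P_Y$ then inherit it. Fix a triple, put $T=T(x,Y)$, and let $e\in T$ be a unit eigenvector for $\lambda$.

*Part a. under (H1), (H2) or (H3).* By continuity we may assume $v_y>0$ for all $y\in Y$. Put $\alpha=0$ and $\beta=0$. For small $c$, (2.3) shows that the stationary solutions near $x$ are exactly the critical points of the objective on the manifold where all constraints of $\mathrm P_Y$ are active.

Write this manifold as a graph over $x+T$. The unperturbed objective becomes a $C^2$ function $\phi$ on a neighborhood of $0$ in $T$. We have $\nabla\phi(0)=0$, and $\nabla^2\phi(0)$ is the reduced Hessian. If $c\in T$ and $Q$ vanishes on $T^\perp$, the stationarity condition reads

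$$\nabla\phi(w)+Qw=c.$$

Under (H3), with modulus $\ell t$, take $Q=0$ and $c=te$. There is a solution with $|w|\le\ell t$. Hence $t\le|\lambda|\ell t+o(t)$, and $|\lambda|\ge1/\ell$.

Under (H1) or (H2), suppose $|\lambda|<\eta/4$. Choose a symmetric operator $Q_0$ on $T$ with $|Q_0|<\eta/2$ such that $\nabla^2\phi(0)+Q_0$ has kernel $\mathbb Re$.

Solve the $e^\perp$-component of $\nabla\phi(w)+Q_0w=0$ for $w=w(s)$, where $s=\langle e,w\rangle$. Let $\psi(s)$ be the remaining $e$-component. Then $\psi$ is $C^1$ and $\psi(0)=\psi'(0)=0$. For $Q=Q_0+q\,ee^{\mathrm T}$ and $c=te$, the stationary solutions near $x$ correspond to the solutions of

$$\psi(s)+qs=t.$$

On a fixed open interval around $0$, and for all small $q$, the left-hand side is an open function of $s$ under (H1) and an injective one under (H2). In both cases it is strictly monotone. Its derivative at $0$ shows that it increases for $q>0$ and decreases for $q<0$. Letting $q\to0$, we find that $\psi$ is constant. This contradicts strict monotonicity at $q=0$.

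*Part a. under (H4).* By Lemmas 2.3 and 2.5 we may assume $\sigma(x,Y)\ge\sigma_0$. Start with an $(\varepsilon/2)$-triple and add a small $\tau>0$ to all weights on $Y$, obtaining $\mu^\tau$. Perturb the program of $(x,Y,\mu^\tau)$ by $c=\tau^2e$. All the following estimates are uniform in the triple.

There is a stationary solution $x+d$ with $|d|=o(\tau)$. By (2.3), $|\tilde\mu-\mu^\tau|=o(\tau)$. For small $\tau$ all constraints are therefore active, and $\operatorname{dist}(d,T)=O(|d|^2)$. Also $B(x+d,Y)e=O(|d|)$. Multiplying (2.2) by $e$ and using the Lipschitz continuity of the Hessians, we obtain

$$\tau^2\le|\lambda|\,|d|+O(\tau|d|+|d|^2)=|\lambda|\,|d|+o(\tau^2).$$

For a sufficiently small fixed $\tau$ this gives $|\lambda|\ge\tau/2$.

*Part b.* It suffices to treat $Y'=Y\cup\{y'\}$. By a. and continuity we may again assume $v_y>0$ on $Y$. Let $H$ be the reduced Hessian for $Y$, let $\xi$ be the projection of $\nabla g(x,y')$ onto $T$, and put $s=\langle\xi,H^{-1}\xi\rangle$. Both reduced Hessians are nonsingular, so $s\ne0$. Their indices agree if $s>0$.

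Suppose $s<0$, and perturb $\mathrm P_{Y'}$ by $\beta_{y'}=t$ only. By (2.3), all indices of $Y$ are active at stationary solutions near $x$. The implicit function theorem leaves two candidates:

- The point $x$ itself, with $\tilde v_{y'}=0$. It is feasible exactly when $t\le0$.
- The local solution $x+d$ of the system in which $y'$ is active. To first order, $d\in T$, $Hd=\tilde v_{y'}\xi$ and $\langle\xi,d\rangle=t$. Hence $\tilde v_{y'}=t/s+o(t)$.

For small $t>0$ neither candidate is stationary. For small $t<0$ both are stationary, and they are distinct. The first fact contradicts (H1), (H3) and (H4), and the second contradicts (H2). □

## 3 CONTINUITY AND UNIQUENESS OF STATIONARY SOLUTIONS

### 3.1 Necessity of the Second-Order Condition

Lemma 2.6 concerns independent supports only. The matrices of a given index do not form a convex set, so the passage to all multipliers needs a separate argument.

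**Proposition 3.1** *EMFCQ and any one of (H1)–(H4) imply (SO).* ◇

**Proof.** Take $\varepsilon,\gamma$ from Lemma 2.6. Fix $\mu^0\in\Lambda$ of minimal representation, with support $Y_0$. Let $\kappa$ be the index of the nonsingular operator $A(\mu^0)_{W(\mu^0)}$. For small $x$, the triple $(x,Y_0,\mu^0)$ has a reduced Hessian of index $\kappa$.

For $\mu\in\Lambda$ define

$$M(\mu)=\sum_i\nabla h_i(0)\nabla h_i(0)^{\mathrm T}+\int\nabla g(0,y)\nabla g(0,y)^{\mathrm T}\,dv(y). \tag{3.1}$$

This matrix is positive semidefinite with kernel $W(\mu)$. By Carathéodory's theorem, each $\mu\in\Lambda$ can be replaced by a finitely supported multiplier with the same $A(\mu)$ and $M(\mu)$. It therefore suffices to consider finitely supported $\mu\in\Lambda$.

*Step 1: points of constant rank.* Let $J\subset K_\varepsilon$ be a finite set containing $Y_0\cup\operatorname{supp}v$. Let $x$ be a small point near which $B(\cdot,J)$ has constant rank. Such points are dense, because rank is lower semicontinuous. We claim that

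$$\nabla^2L(x,\mu)_{T(x,J)}\ \text{ has index }\kappa\text{ and no eigenvalue in }(-\gamma,\gamma). \tag{3.2}$$

The required smallness of $x$ does not depend on $J$.

Let $\mu'$ lie on the segment $[\mu^0,\mu]$. Choose $\mu''$ of minimal representation at $x$, supported in $J$, with $\nabla L(x,\mu'')=\nabla L(x,\mu')$. Extend its support to a maximal independent set $Y\subset J$. Then $(x,Y,\mu'')$ is an $\varepsilon$-triple, and $T(x,Y)=T(x,J)$.

By the constant rank theorem, the common level set through $x$ of $h$ and the functions $g(\cdot,y)$, $y\in J$, is a manifold with tangent space $T(x,J)$. The function $\langle\mu'-\mu'',G\rangle$ is constant on this manifold and has zero gradient at $x$. Hence its Hessian form vanishes on $T(x,J)$.

Thus $\nabla^2L(x,\mu')_{T(x,J)}$ is the reduced Hessian of an $\varepsilon$-triple. By Lemma 2.6a it has no eigenvalue in $(-\gamma,\gamma)$, so its index is constant along the segment. At $\mu^0$ the index is $\kappa$, by Lemma 2.6b. This proves (3.2).

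If $\mu$ is of minimal representation at $0$, then (3.2), Lemma 2.6 and the limit $x\to0$ show that $A(\mu)_{W(\mu)}$ is nonsingular of index $\kappa$.

*Step 2: for each limit subspace $V$, the matrix $A(\mu)$ is negative definite on a $\kappa$-dimensional subspace of $V^\perp$.*

Let $V=\lim V_{\varepsilon_k}(x^k)$. Choose a finite set $J_k\subset K_{\varepsilon_k}$, containing $Y_0\cup\operatorname{supp}v$, such that the rows of $B(x^k,J_k)$ span $V_{\varepsilon_k}(x^k)$. Choose a point $\hat x^k$ of locally constant rank with $|\hat x^k-x^k|\le1/k$. We take it so close to $x^k$ that each unit vector of $V_{\varepsilon_k}(x^k)$ is within $1/k$ of the row space of $B(\hat x^k,J_k)$.

By (3.2), $T(\hat x^k,J_k)$ contains a $\kappa$-dimensional subspace on which $\nabla^2L(\hat x^k,\mu)\le-\gamma I$. Any limit of these subspaces has the required properties.

*Step 3: $A(\mu)_{W(\mu)}$ has at most $\kappa$ nonpositive eigenvalues.*

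We use induction on the cardinality of $\operatorname{supp}v$. Independent supports were treated in Step 1. Otherwise, take a nontrivial linear relation between the rows of $B(0,\operatorname{supp}v)$. By EMFCQ, its coefficients on $\operatorname{supp}v$ take both signs. Moving $\mu$ along this relation in both directions, we write $\mu$ as a convex combination of multipliers $\mu^+,\mu^-\in\Lambda$ with strictly smaller supports.

Put $W=W(\mu)$ and $A^\pm=A(\mu^\pm)_W$. Since $W\subset W(\mu^\pm)$, each $A^\pm$ has at most $\kappa$ nonpositive eigenvalues. By (2.1), the orthogonal complement of $V\cap W$ in $W$ is $V^\perp$ for every limit subspace $V$. Step 2 and Lemma 2.2 therefore show that $A^\pm$ is nonsingular and

$$\langle\xi,(A^\pm)^{-1}\xi\rangle>0\qquad(\forall\xi\in\mathcal V\cap W,\ \xi\ne0). \tag{3.3}$$

Let $R$ be the range of $A^+-A^-$. We show that $R\subset\mathcal V\cap W$. The function $\psi=\langle\mu^--\mu^+,G\rangle$ has zero gradient at $0$, and $\nabla\psi(x)\in V_0(x)$ for all $x$. Consequently

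$$(A(\mu^+)-A(\mu^-))w=\lim_{t\downarrow0}t^{-1}\nabla\psi(tw)$$

belongs to some limit subspace $V$. Since $W^\perp\subset V$, its projection onto $W$ also belongs to $V$.

By (3.3), Lemma 2.2 now applies to $A^\pm$ and the subspace $R$ of $W$. With respect to $W=R\oplus(W\cap R^\perp)$, the operators $A^+$ and $A^-$ differ only in the $R\times R$ block. Their common block on $W\cap R^\perp$ is nonsingular, and both Schur complements are positive definite.

The Schur complement for $A(\mu)_W$ is a convex combination of these two, so it is positive definite as well. Hence $A(\mu)_W$ has the same inertia as $A^+$, which completes the induction.

Steps 2 and 3 and Lemma 2.2 give (SO). □

### 3.2 Local Duality

For the converse we use an exponential transformation of the constraints and a local dual function. Both devices are familiar from multiplier methods for minimizers [2]. Here the Hessian of the Lagrangian may remain indefinite, and (SO) replaces its positivity.

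Let $\mathrm P(\omega,K')$ denote $\mathrm P(\omega)$ with $K$ replaced by a nonempty compact subset $K'$.

**Proposition 3.2** *Assume EMFCQ and (SO). There are $\rho,\delta,\ell>0$ such that $\mathrm P(\omega,K')$ has exactly one stationary solution $x(\omega,K')$ of norm at most $\rho$ whenever $\|\omega\|<\delta$ and $d_H(K',K)<\delta$. This solution tends to $0$ as $\omega\to0$ and $d_H(K',K)\to0$. For all such parameters,*

$$|x(\omega',K')-x(\omega,K')|\le\ell\,\big(|Q'-Q|+|c'-c|+\|z'-z\|^{1/2}\big). \tag{3.4}$$

◇

**Proof.** *Step 1: transformation.* Call $(\mu,r)\in\Lambda\times(0,\infty)$ *admissible* if $A(\mu)+rM(\mu)$ is nonsingular and the quadratic form of its inverse is positive on $\mathcal V\setminus\{0\}$. For fixed $r$, this is a weak$^\ast$ open condition on $\mu$.

The matrix $M(\mu)$ is positive semidefinite and vanishes on $V^\perp$ for every limit subspace $V$. Lemma 2.2c therefore shows that admissibility is preserved when $r$ increases.

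Fix $\mu$, put $W=W(\mu)$, and let $\kappa$ be the index of $A(\mu)_W$. By (SO) and Lemma 2.2, each $V^\perp$ contains a $\kappa$-dimensional subspace on which $A(\mu)$ is negative definite.

Let $W_+$ be the positive spectral subspace of $A(\mu)_W$. For large $r$, the matrix $A(\mu)+rM(\mu)$ is positive definite on $W_+\oplus W^\perp$, a space of codimension $\kappa$. By Lemma 2.2, $(\mu,r)$ is then admissible. Since $\Lambda$ is compact, one value of $r$ serves for all $\mu$.

Replace $f$, $g$ and $b$ by

$$f+\tfrac r2|h|^2,\qquad r^{-1}(1-e^{-rg}),\qquad r^{-1}(1-e^{-rb}).$$

This preserves the stationary solutions, $\Lambda$, $\mathcal V$, EMFCQ and (CR). The change of parameter is locally bi-Lipschitzian, and $A(\mu)$ becomes $A(\mu)+rM(\mu)$. We may thus assume that, for every $\mu\in\Lambda$, the matrix $A(\mu)$ is nonsingular on $\mathbb R^n$ and its inverse is positive on $\mathcal V\setminus\{0\}$.

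*Step 2: a monotonicity estimate.* By Lemma 2.1b and the definition of $\mathcal V$, there are $\varepsilon,\gamma\in(0,1)$ such that $H=\nabla^2L(x,\mu)+Q$ satisfies

$$|H^{-1}|\le\gamma^{-1},\qquad\langle\xi,H^{-1}\xi\rangle\ge\gamma|\xi|^2\quad(\forall\xi\in V_\varepsilon(x)) \tag{3.5}$$

whenever $|x|,|Q|\le\varepsilon$ and $\mu\in N_\varepsilon(0)$. After decreasing $\varepsilon$ we also have $|H-\nabla^2L(0,\mu)|\le\gamma/2$.

Put $\varepsilon'=\gamma\varepsilon/5$ and $N=N_{\varepsilon'}(0)$. The set $N$ is convex and weak$^\ast$ compact. For $\mu\in N$ and $|Q|,|c|\le\varepsilon'$, the map

$$x\mapsto x-\nabla^2L(0,\mu)^{-1}\big(\nabla L(x,\mu)+Qx-c\big)$$

is a contraction of $\{|x|\le\varepsilon\}$ into its interior. Hence $\nabla L(x,\mu)+Qx=c$ has a unique solution $X(\mu,Q,c)$ in this ball. It depends continuously on $(\mu,Q,c)$, with the weak$^\ast$ topology for $\mu$, and it is $C^1$ along segments.

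Join $(\mu,Q,c)$ to $(\mu',Q',c')$ by a segment. Let $x_t$, $0\le t\le1$, be the corresponding solutions, with endpoints $x$ and $x'$. Put $D=|Q'-Q|+|c'-c|$. Differentiation gives

$$H_t\dot x_t=\xi_t+\zeta_t,\qquad\xi_t=\nabla\langle\mu'-\mu,G\rangle(x_t)\in V_\varepsilon(x_t),\qquad|\zeta_t|\le D.$$

By (3.5),

$$\frac d{dt}\langle\mu'-\mu,G(x_t)\rangle=\langle\xi_t,H_t^{-1}(\xi_t+\zeta_t)\rangle\ge\frac\gamma2|\xi_t|^2-CD^2 .$$

Also $|\dot x_t|^2\le2\gamma^{-2}(|\xi_t|^2+D^2)$. Integration gives constants $C_1,C_2>0$ with

$$|x'-x|^2\le C_1\langle\mu'-\mu,G(x')-G(x)\rangle+C_2D^2. \tag{3.6}$$

*Step 3: uniqueness and (3.4).* By Lemma 2.1c we can choose $\rho<\varepsilon$ and $\delta<\varepsilon'$ so that the multipliers of all stationary solutions under consideration lie in $N$. Let $x,x'$ be such solutions for $\omega,\omega'$ and the same $K'$, with multipliers $\mu,\mu'$. Feasibility and (1.2) give

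$$\langle\mu'-\mu,G(x)-z\rangle\ge0,\qquad\langle\mu'-\mu,G(x')-z'\rangle\le0.$$

Thus (3.6) implies

$$|x'-x|^2\le C_1\|\mu'-\mu\|\,\|z'-z\|+C_2D^2. \tag{3.7}$$

Since $N$ is bounded, uniqueness and (3.4) follow.

*Step 4: existence.* Let $N'=\{\mu\in N\mid\operatorname{supp}v\subset K'\}$. Fix a finitely supported $\mu^0\in\Lambda$, and move its atoms to nearest points of $K'$. For small $\delta$, the resulting pair $\mu^1$ belongs to $N'$. The continuous function

$$\Theta(\mu)=L(X,\mu)+\tfrac12\langle QX,X\rangle-\langle c,X\rangle+\langle\mu,z\rangle,\qquad X=X(\mu,Q,c),$$

has a maximizer $\mu$ on $N'$. Put $x=X(\mu,Q,c)$. The derivative of $\Theta$ at $\mu$ in the direction $\mu'-\mu$ is $-\langle\mu'-\mu,G(x)-z\rangle$. Hence

$$\langle\mu'-\mu,G(x)-z\rangle\ge0\qquad(\forall\mu'\in N'). \tag{3.8}$$

We have $X(\mu^0,0,0)=0$ and $\langle\mu-\mu^0,G(0)\rangle\ge0$. Taking $\mu'=\mu^1$ in (3.8), we obtain

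$$\langle\mu-\mu^0,G(x)-G(0)\rangle\le\langle\mu-\mu^1,z\rangle+\langle\mu^1-\mu^0,G(x)\rangle .$$

The right-hand side tends to $0$ uniformly as $\delta\to0$. By (3.6), so does $x$. For small $\delta$ we therefore have $|x|<\rho$ and $|\nabla L(0,\mu)|<\varepsilon'$.

The norm restriction in the definition of $N'$ is thus inactive at $\mu$. Consequently (3.8) extends to all $(u',v')$ with $v'\ge0$ supported in $K'\cap K_{\varepsilon'}$. This gives $h(x)=a$, the inequalities (1.1) on $K'\cap K_{\varepsilon'}$, and $\langle\mu,G(x)-z\rangle=0$.

For $y\notin K_{\varepsilon'}$ and small $\delta$ we have $g(x,y)\ge\varepsilon'-C|x|>b(y)$. So $x$ is stationary for $\mathrm P(\omega,K')$. □

### 3.3 The Continuity Theorem

**Theorem 3.3** (Continuity and uniqueness) *Suppose GA, and let $x^0\in S(0)$ satisfy EMFCQ. The following are equivalent:*

a. *$S$ is locally lower semicontinuous.*

b. *$S$ is locally at most single-valued.*

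c. *$S$ has a single-valued localization which satisfies, for some $\ell>0$,*
$$|x(\omega')-x(\omega)|\le\ell\,\big(|Q'-Q|+|c'-c|+\|z'-z\|^{1/2}\big).$$

d. *Condition (SO) holds.* ◇

**Proof.** Each of a. and b. implies d., by Proposition 3.1. Proposition 3.2 with $K'=K$ gives d. ⇒ c. Clearly c. implies a. and b. □

**Remark 3.4** If $K$ is finite and the active gradients are linearly independent, then $\mathcal V$ is their span, and (SO) is the Schur complement form of Kojima's condition [10, 14].

At the other extreme, suppose $V_\varepsilon(0)=\mathbb R^n$ for all $\varepsilon>0$. Then (SO) says that $A(\mu)$ is positive definite on $W(\mu)$ for all $\mu\in\Lambda$. No curvature term from the lower level problem appears. The reason is Lemma 2.4: a small continuous right-hand side can reduce the system locally to finitely many inequalities. ◇

## 4 LIPSCHITZ STABILITY

### 4.1 The Gap between the Orders 1/2 and 1

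**Proposition 4.1** *Assume EMFCQ, (SO) and (CR). For suitable $\delta$ and $\ell$, the right-hand side of (3.4) can be replaced by $\ell\,\|\omega'-\omega\|$.* ◇

**Proof.** We work with the transformed program from the proof of Proposition 3.2. Take $\varepsilon,\sigma_0$ from Lemma 2.3. For small $\delta$, every solution $x(\omega,K')$ forms an $\varepsilon$-triple with any multiplier of minimal representation and its support.

Given $\omega,\omega'$ and $K'$, choose finitely supported multipliers for the two solutions. Let $J\subset K'$ be a finite set which contains both supports and satisfies $d_H(J,K)<\delta$. By uniqueness, the two solutions are $x(\omega,J)$ and $x(\omega',J)$.

Put $\omega_t=(1-t)\omega+t\omega'$ and $x_t=x(\omega_t,J)$. This curve is continuous. Fix $t$ and let $t_k\to t$. Along a subsequence, the points $x_{t_k}$ have multipliers $\mu^k$ of minimal representation with a common support $Y$, and $\mu^k$ converges to a multiplier $\mu$ of $x_t$.

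Subtract the stationarity equations at $x_{t_k}$ and $x_t$. Since $\sigma(x_{t_k},Y)\ge\sigma_0$, we get

$$\|\mu^k-\mu\|\le C\big(|x_{t_k}-x_t|+\|\omega_{t_k}-\omega_t\|\big).$$

Insertion into (3.7) gives $|x_{t_k}-x_t|\le\ell\,\|\omega_{t_k}-\omega_t\|$, with $\ell$ independent of $J$, $t$ and the sequence. Hence

$$\limsup_{s\to t}\frac{|x_s-x_t|}{|s-t|}\le\ell\,\|\omega'-\omega\|\qquad(\forall t\in[0,1]).$$

Since this holds at every $t$, it follows that $|x_1-x_0|\le\ell\,\|\omega'-\omega\|$. □

No constraint qualification is assumed in the next theorem.

**Theorem 4.2** (Lipschitz stability) *Suppose GA, and let $x^0\in S(0)$. The following are equivalent:*

a. *$S_0$ is pseudo-Lipschitzian.*

b. *$S$ has a modulus $\varrho(t)=o(\sqrt t)$.*

c. *$S$ has a Lipschitzian single-valued localization.*

d. *EMFCQ, (SO) and (CR) hold.*

*If the second derivatives of the data are Lipschitzian in $x$ near $x^0$, uniformly in $y$, these conditions are also equivalent to:*

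e. *$S_0$ has a modulus $\varrho(t)=o(\sqrt t)$.* ◇

**Proof.** Each of a., b. and e. gives $S_0$ a modulus $o(\sqrt t)$. By Lemma 2.5, EMFCQ and (CR) follow. Moreover, a. is (H3), b. implies (H1), and e. with the additional smoothness is (H4). In each case Proposition 3.1 gives (SO), and hence d.

Proposition 4.1 gives d. ⇒ c. Finally, c. implies a., b. and e. □

Theorems 3.3 and 4.2 prove the classification stated in the introduction. The first case occurs when (SO) fails, the second when (SO) holds and (CR) fails, and the third when both hold. In particular, the loss of Lipschitz continuity exhibited by Robinson [19] always lowers the order to $1/2$.

**Remark 4.3** Suppose $W(\mu)=\{0\}$ for all $\mu\in\Lambda$. Then (SO) is trivially satisfied. Every dependent family in (CR) has more than $n$ members, so (CR) holds too. Under EMFCQ, Theorem 4.2 thus contains the Haar-type sufficient condition of [3], here for $C^2$ data which need not be convex. ◇

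### 4.2 Perturbation of the Index Set

Under (SO), a sufficiently fine discretization neither destroys the stationary solution nor creates further ones near it.

**Corollary 4.4** *Assume EMFCQ and (SO), and let $g(x,\cdot)$ be Lipschitzian on $K$, uniformly for $x$ near $x^0$. For compact subsets $K',K''$ sufficiently close to $K$, the locally unique stationary solutions satisfy*

$$|x(0,K')-x(0,K'')|\le C\,d_H(K',K'')^{1/2}.$$

*Under (CR), the exponent $1/2$ can be replaced by $1$.* ◇

**Proof.** Let $\ell_g$ be the Lipschitz constant, and put $d=d_H(K',K'')$ and $x'=x(0,K')$. Define

$$b=\max\{-\ell_gd,\ \min\{0,g(x',\cdot)\}\}.$$

Then $\|b\|\le\ell_gd$, $b=0$ on $K'$, and $g(x',\cdot)\ge b$ on $K'\cup K''$. Hence $x'=x((0,0,0,b),K'\cup K'')$.

Compare this point with $x(0,K'\cup K'')$ by Proposition 3.2 or 4.1. Then exchange the roles of $K'$ and $K''$. □

### 4.3 Examples

For feasible sets, Klatte and Henrion showed that regularity under right-hand sides which are constant in $y$ already implies full metric regularity [11, Remark 3.5]. The analogous statement for stationary solutions is false. Our example is modelled on the branched gradient mapping of Kummer's $C^{1,1}$ example [15].

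**Example 4.5** Consider

$$x_3-\tfrac14(x_1^2+x_2^2)-\langle c,x\rangle\to\min\quad\text{s.t.}\quad x_3\pm\tfrac12(x_1^2-x_2^2)\ge t,$$

with the same $t$ in both constraints. EMFCQ holds. For small $c$ put $m=1-c_3$. The stationary solutions have $x_3=t+\frac12|x_1^2-x_2^2|$, and $(x_1,x_2)$ is one of the points

$$\begin{array}{ll}\big(c_1/(m-\tfrac12),\ -c_2/(m+\tfrac12)\big)&\text{if }(m-\tfrac12)|c_2|\le(m+\tfrac12)|c_1|,\\[2pt] \big(-c_1/(m+\tfrac12),\ c_2/(m-\tfrac12)\big)&\text{if }(m-\tfrac12)|c_1|\le(m+\tfrac12)|c_2|,\\[2pt] -(c_1+c_2)(1,1)&\text{if }|c_1-c_2|\le2m|c_1+c_2|,\\[2pt] -(c_1-c_2)(1,-1)&\text{if }|c_1+c_2|\le2m|c_1-c_2|.\end{array}$$

On each boundary ray of one of these regions, its formula agrees with another formula which is valid on the opposite side. The regions cover the plane, and all formulas vanish at $c_1=c_2=0$. Every solution can therefore be continued along any segment of small parameters at a uniformly bounded rate.

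The solution mapping is thus pseudo-Lipschitzian in $(c,t)$. Nevertheless, $c=(c_1,0,0)$ with $c_1\ne0$ gives three solutions near $0$. So Theorem 4.2 requires that the right-hand sides can be perturbed separately. ◇

**Example 4.6** Identify $\mathbb R^2$ with $\mathbb C$, and take $f(x)=\frac13\operatorname{Re}x^3$ without active constraints. Then $S_0(c)=\{x\mid x^2=\bar c\}$. This mapping has the modulus $\sqrt t$ and is two-valued for $c\ne0$.

Hence $o(\sqrt t)$ cannot be replaced by $O(\sqrt t)$ in Theorem 4.2e. The example also shows that the quadratic perturbations cannot be omitted from Theorem 3.3a. ◇

The last example shows that the cone $\mathcal V$ in (SO) cannot be replaced by its linear span.

**Example 4.7** Let $x=(w,Z,t)\in\mathbb R^2\times\mathbb R^{2\times2}\times\mathbb R$, with the Frobenius inner product on matrices. Define a symmetric operator $\mathcal B$ by

$$\langle\Xi,\mathcal B^{-1}\Xi\rangle=\langle\Xi,\Xi\rangle+4\det\Xi .$$

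The eigenvalues of $\mathcal B^{-1}$ are $3,3,-1,-1$. Consider

$$t+|w|^2+\tfrac12\langle Z,\mathcal BZ\rangle\to\min\quad\text{s.t.}\quad t\pm(Z^{\mathrm T}w)_i\ge0\quad(i=1,2).$$

The origin is a saddle point satisfying EMFCQ. For each multiplier we have $W=\{t=0\}$, and the Lagrangian is

$$|w|^2+\tfrac12\langle Z,\mathcal BZ\rangle+\langle Z,w\lambda^{\mathrm T}\rangle\qquad\text{with }|\lambda|\le1 .$$

Elimination of $Z$ gives the Schur complement $(2-|\lambda|^2)I$. The quadratic form of the inverse Hessian on $W$ is therefore

$$(\xi,\Xi)\ \mapsto\ \langle\Xi,\Xi\rangle+4\det\Xi+\frac{|\xi-(\mathcal B^{-1}\Xi)\lambda|^2}{2-|\lambda|^2}.$$

The $Z$-component of a linear combination of constraint gradients has rank at most one. Thus $\det\Xi=0$ on $\mathcal V$, and (SO) holds. On the other hand, $\mathcal V$ spans $\mathbb R^7$, and the displayed form is indefinite.

Condition (CR) fails, because the two constraints with $i=1$ have equal gradients at $0$ and independent gradients at points arbitrarily near $0$. This saddle point is therefore locally unique and stable of exact order $1/2$. ◇

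## 5 CONCLUDING REMARKS

The classification concerns right-hand sides measured in the maximum norm, with the constraint functions themselves held fixed. It does not characterize stability under a stronger norm, such as a $C^2$ norm in $y$, where the curvature of the lower level problem matters. Lower semicontinuity at the single point $(0,x^0)$ is also a weaker property than the one in Theorem 3.3. For example, it holds under EMFCQ at every strict local minimizer [11, Prop. 4.1].

Corollary 4.4 allows the index set to move within $K$. Index sets which leave $K$ or depend on $x$ introduce new constraint gradients and are not covered. The proofs in Section 3 also use the symmetry of the Hessian, so an extension to variational inequalities with nonsymmetric Jacobians would need a different argument.
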